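# THE PRICE OF SAFEGUARDING IN LEARNED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safeguarded learning to optimize (L2O) scheme accepts a learned update only when its fixed point residual passes a test. The standard tests keep every residual below a multiple $B\ge1$ of the first one. We determine what this costs in smooth convex minimization, up to absolute constants, for every $B$ and every number of iterations $K$. Updates may combine all residuals of earlier iterates, with coefficients tuned to the instance being solved. For the customary choice $B=1$, the best worst-case error has order $1/K$, the rate of the fallback method. For each fixed $B>1$ it has order $K^{-3/2}$. Nesterov's rate $K^{-2}$ is attainable exactly when $B$ is at least of order $\sqrt K$. Consequently, every linear-span method with Nesterov's rate must, on some problem, visit a point where the gradient has grown by a factor of order $\sqrt K$.

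## 1 INTRODUCTION

Learned optimizers can be very fast on familiar data and diverge elsewhere. The Safeguarded Krasnosel'skiĭ-Mann (SKM) method of Heaton et al. (2020) prevents divergence by comparing the residual of each learned proposal with a reference value $\mu_k$. If the comparison fails, a classical step is taken instead. Those authors give five rules for updating $\mu_k$. They favor nonmonotone rules because a fast route to a solution may pass through points with larger residuals.

All five rules share a feature that is easy to overlook. The residual may rise, but it stays below a ceiling fixed at the start. With the initialization used in their experiments, that ceiling is the first residual. This leads us to ask:

> *How far must a safeguard let the residual rise before acceleration becomes possible?*

We answer this for gradient descent and proximal point fallbacks. The answer includes a whole regime between the rates of gradient descent and of Nesterov's method.

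**Related Works.** Nonmonotone acceptance tests go back at least to Grippo et al. (1986). Residual tests for averaged operators appear in Giselsson et al. (2016), Themelis & Patrinos (2019), and Zhang et al. (2020). The closest study of their cost is by Jia et al. (2026), for resolvents of general monotone operators. They count the extra evaluation needed to certify a proposal, and they observe that linear problems need no safeguard. In their setting the optimal residual has order $1/K$ even without a safeguard (Park & Ryu, 2022). We show that, for minimization, the test changes the exponent of the optimal rate.

For general span methods, the classical lower bound has order $K^{-2}$, and it is attained (Nemirovski & Yudin, 1983; Nesterov, 2004). Requiring monotone *objective values* does not change this (Nesterov et al., 2021). Stronger lower bounds are known for gradient descent with predetermined stepsizes (Ma & Chen, 2026; Jeong & Hong, 2026). They also exploit the overshoot of long steps, but they fit the instance to the schedule and exclude momentum. Mohammadi et al. (2021) quantify transient growth of the distance to the minimizer for standard momentum methods. To our knowledge, no earlier lower bound shows that all accelerated span methods must increase the gradient norm. The exponent $2/3$ in our iteration counts also occurs for ball optimization oracles (Carmon et al., 2020b), which restrict the radius of a step rather than the residual.

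Our upper bound uses two established ideas: inexact proximal point iterations (Rockafellar, 1976) and acceleration by low-dimensional searches, which originates with Nemirovski (see Drori & Taylor, 2020; Nesterov et al., 2021).

**Our Contribution.** We prove matching upper and lower bounds for all $K$ and $B$, with no logarithmic gap. For the lower bound, a single instance defeats every safeguarded choice of coefficients, although two unsafeguarded steps solve it exactly. For the upper bound, we give a method that stores a constant number of vectors and tunes at most five scalars per iteration.

**Outline.** Section 2 sets up the model and Section 3 states the results. The optimal method is in Section 4 and the hard instance in Section 5. Sections 6 and 7 contain a discussion and conclusions. All proofs are in the Appendix.

## 2 SAFEGUARDED FIXED POINT METHODS

Let $\mathcal H$ be a finite dimensional Hilbert space. We scale the objective so that the following holds.

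*Assumption* 1. The function $f:\mathcal H\to\mathbb R$ is convex, has a 1-Lipschitz gradient, and attains its minimum $f^\star$. ◇

The fallback operator and its residual are
$$T:=\mathrm{Id}-\nabla f,\qquad S:=\mathrm{Id}-T=\nabla f.$$
This includes $T=\mathrm{prox}_\phi$, by taking $f$ to be the Moreau envelope of $\phi$ (Bauschke & Combettes, 2017, Prop. 12.30). Fix a starting point $x^1$ that is not a minimizer. Let $x^\star$ be the nearest minimizer and $R:=\|x^1-x^\star\|$. We use the standard inequalities (Nesterov, 2004, Thm. 2.1.5)
$$f(y)\le f(x)+\langle S(x),y-x\rangle+\tfrac12\|y-x\|^2,\tag{1}$$
$$\|S(x)-S(y)\|^2\le\langle S(x)-S(y),x-y\rangle.\tag{2}$$
By (2), $T$ is nonexpansive, and so
$$\|S(T(x))\|\le\|S(x)\|.\tag{3}$$
The iteration $x^{k+1}=T(x^k)$ satisfies $f(x^{k+1})-f^\star\le R^2/(2k)$ (Beck & Teboulle, 2009, Thm. 3.1). Together with (1) for $K=1$, this gives
$$f(x^K)-f^\star\le R^2/K.\tag{4}$$

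Given $\delta\in(0,1)$, reference values $\mu_k$, and learned proposals $y^k$, the SKM method sets
$$x^{k+1}=\begin{cases}y^k&\text{if }\|S(y^k)\|\le(1-\delta)\mu_k,\\ T(x^k)&\text{otherwise.}\end{cases}\tag{5}$$
We first consider proposals with arbitrary learned scalar weights,
$$y^k=x^k-\sum_{j=1}^k\zeta^k_j\,S(x^j).\tag{6}$$
These include learned stepsizes, momentum, and Anderson acceleration with any memory.

Fix a *headroom* $B\ge1$ and put $G:=B\|S(x^1)\|$. Call $x$ *admissible* if $\|S(x)\|\le G$. Call $x^1,\dots,x^K$ a *capped sequence* if all its terms are admissible and
$$x^{k+1}\in x^1+\mathrm{span}\{S(x^1),\dots,S(x^k)\}\quad\text{for all }k<K.\tag{7}$$
The next two examples relate capped sequences to SKM.

*Example* 2.1. The five rules of Heaton et al. are the geometric sequence, arithmetic average, exponential moving average, recent term, and recent max. Under each, $\mu_{k+1}$ is at most the largest of $\mu_1,\dots,\mu_k,\|S(x^1)\|,\dots,\|S(x^{k+1})\|$. By (3) and induction, every run of (5) and (6) is capped with $B=\max\{1,\mu_1/\|S(x^1)\|\}$. Their initialization $\mu_1=\|S(x^1)\|$ gives $B=1$. △

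*Example* 2.2. The geometric rule multiplies $\mu_k$ by $1-\alpha$ after each acceptance. Given any $\mu_1>G$, choose $\alpha$ and $\delta$ so small that $(1-\delta)(1-\alpha)^K\mu_1\ge G$. Then every capped sequence of length $K$ is a run of (5) and (6) with no rejections. △

## 3 THE OPTIMAL SAFEGUARDED RATE

The best guarantee that any training procedure could provide is
$$\mathcal E(K,B):=\sup_{\mathcal H,\,f,\,x^1}\ \ \inf_{x^1,\dots,x^K\text{ capped}}\ \frac{f(x^K)-f^\star}{R^2}.$$
The infimum is taken after the instance is chosen, so the weights may depend on $f$ in any way. Define
$$\Lambda:=\log\frac{B^2}{B^2-1},\qquad r(K,B):=\max\left\{\frac1{K^2},\ \frac{\sqrt{\min\{\Lambda,K\}}}{K^{3/2}}\right\},$$
where $\Lambda=\infty$ if $B=1$. Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $K\in\mathbb N$ and $B\ge1$,*
$$\tfrac1{256}\,r(K,B)\le\mathcal E(K,B)\le C\,r(K,B).$$

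Table 1: The regimes of Theorem 3.1.

| Headroom | Order of the optimal error |
|---|---|
| $1\le B\le1+e^{-K}$ | $K^{-1}$ |
| $1+e^{-K}\le B\le2$ | $K^{-3/2}\sqrt{\log(2/(B-1))}$ |
| $2\le B\le\sqrt K$ | $K^{-3/2}/B$ |
| $B\ge\sqrt K$ | $K^{-2}$ |

The theorem also constrains methods that use no safeguard.

**Corollary 3.1.** *Suppose a method satisfying (7) guarantees $f(x^K)-f^\star\le C_0R^2/K^2$ under Assumption 1, where $K>256C_0$. Then the supremum over instances of $\max_{k\le K}\|\nabla f(x^k)\|/\|\nabla f(x^1)\|$ is at least $\sqrt K/(256C_0)$.*

Learned matrices and recurrent networks can leave the span in (7). The lower bound still applies to them when the instance is chosen after training.

**Corollary 3.2.** *Consider any deterministic rule that runs (5) in $\mathbb R^{5K}$ from $x^1=0$, with $(1-\delta)\mu_k\le B\|S(x^1)\|$ for all $k$. Suppose it computes $y^k$ and $\mu_k$ from*
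$$\{x^j,\ f(x^j),\ S(x^j)\}_{j\le k}\quad\text{and}\quad\{f(y^j),\ \|S(y^j)\|\}_{j<k}.$$
*Then, for some $f$ satisfying Assumption 1,*
$$f(x^k)-f^\star\ge\frac{\sqrt{\min\{\Lambda,K\}}}{256\,K^{3/2}}\,R^2\quad\text{for all }k\le K.\tag{8}$$

## 4 AN OPTIMAL NETWORK

Each layer of our network minimizes a penalized objective over the admissible points of a small affine space. A *penalty with center $z$ and margin $\gamma>0$* is a convex, coercive, differentiable function $\psi:\mathcal H\to\mathbb R$ that depends only on $\|x-z\|$ and satisfies
$$\psi(y)\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac12\|y-x\|^2,\qquad\|\nabla\psi(x)\|^2\le G^2-\gamma.\tag{9}$$
Method 1 takes such a penalty, an earlier iterate $y_0$, and an integer $m\ge1$.

---

**Method 1** Capped Search, $\mathrm{CS}(\psi,z,y_0,m)$

---

1: Set $F=f+\psi$, $\ y=b=v=y_0$, and $i=0$
2: **while** $i\le m$ **do**
3: &emsp; $\Pi\leftarrow\mathrm{aff}\{z,y_0,b,v,y,T(y)\}$
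4: &emsp; $y\leftarrow$ a minimizer of $F$ over the admissible points of $\Pi$
5: &emsp; Append $y$ to the sequence $\{x^k\}$
6: &emsp; **if** $\|S(y)\|<G$ **then** $\ i\leftarrow i+1$, $\ b\leftarrow y-\frac12\nabla F(y)$, $\ v\leftarrow v-\frac i4\nabla F(y)$
7: **end while**
8: **return** $y$

---

The minimizer in Line 4 exists because $F$ is coercive and the feasible set is closed and contains the current $y$. We call a pass through the loop *free* if the test in Line 6 holds, and *blocked* otherwise. Free passes advance an accelerated method. After a blocked pass, the next pass lowers $F$ by at least $\gamma/64$ (Lemma A.1).

We therefore want penalties for which $F(y_0)-\min F$ is small. This is arranged by giving $\psi$ a slope that nearly cancels the slope of $f$. For an integer $M\ge10$, a center $z$, and $s\in(0,G^2]$, put $h:=M^2$ and
$$\psi_{z,s}(x):=\min_{\tau\ge1}\left\{\frac{\|x-z\|^2}{2h\tau}+\frac h2\int_1^\tau\beta(t)\,dt\right\},\qquad\beta(t):=G^2-s+\frac sM\big(\min\{t,9\}-4\big).\tag{10}$$
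Minimizing $f+\psi_{z,s}$ amounts to a proximal step from $z$ with an adaptive stepsize $h\tau$. The quantity $G^2-s$ tracks the squared slope of $f$.

---

**Algorithm 2** Capped Acceleration, for $B>1$ and integers $M\ge10$, $n\ge2\Lambda M$

---

1: **Stage 1: Proximal phases.**
2: Set $y=x^1$, $\ z=x^1+hS(x^1)$, and $s=G^2-\|S(x^1)\|^2$
3: **for** $j=1,\dots,n$ **do**
4: &emsp; $y\leftarrow\mathrm{CS}(\psi_{z,s},z,y,80M)$, and let $\tau$ attain the minimum in (10) at $x=y$
5: &emsp; $z\leftarrow y+(z-y)/\tau$ and $s\leftarrow s\,(1+(3-\tau)/M)$
6: **end for**
7: **Stage 2: Final acceleration.**
8: Let $\bar y$ be the output of Line 4 with the least value of $f$
9: Set $\varepsilon=\dfrac{\|S(x^1)\|^2}{nh\,(\|S(x^1)\|+\|\bar y-x^1\|)}$ and $\psi(x)=\varepsilon\sqrt{\varepsilon^2+\|x-x^1\|^2}-\varepsilon^2$
10: Run $\mathrm{CS}(\psi,x^1,\bar y,nM)$ for at most $513nM+1$ passes

---

**Proposition 4.1.** *Algorithm 2 generates a capped sequence of at most $1000nM$ points. Its last point $x$ satisfies $f(x)-f^\star\le7R^2/(nM^2)$.*

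*Remark* 4.1. The algorithm uses neither $R$ nor $f^\star$. The tunable weights of a layer are the coordinates of $y$ in $\Pi$, of which there are at most five. As in the definition of $\mathcal E$, we count layers and do not charge for finding their weights. The problem in Line 4 may be nonconvex, and we make no claim about its running time.

## 5 A WORST-CASE EXAMPLE

The hard instance is projected gradient descent for a linear objective on a box. Given $K$ and $B$, set
$$N:=3K,\qquad\nu:=\min\{\Lambda,K\},\qquad\rho:=e^{\nu/N},\qquad a:=4\sqrt{K/\nu}.$$
Put $c_0:=B^2-1$ and $c_i:=B^2\rho^{i-N}$ for $1\le i\le N$. Since $c_0=B^2e^{-\Lambda}\le c_1/\rho$, the numbers $w_i:=\sqrt{c_i-c_{i-1}}$ are positive, and $\|w\|=1$. Define
$$Q:=\prod_{i=1}^N[0,\,iaw_i],\qquad f(x):=\min_{u\in Q}\ \langle w,u\rangle+\tfrac12\|u-x\|^2,\qquad x^1_i:=(1+ia)w_i.\tag{11}$$
This $f$ is a Moreau envelope and satisfies Assumption 1. We have
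$$T(x)=\mathrm{proj}_Q(x-w),\qquad S(x^1)=w,\qquad x^\star=0,\qquad f^\star=0.$$
As $T$ is bounded, $S$ is coercive. Thus the instance meets the hypotheses that Heaton et al. place on the operator.

**Proposition 5.1.** *For the instance (11), every capped sequence of length $K$ satisfies (8).*

Along the ray $x^1-tw$, the point $T(x^1-tw)$ meets a new face of $Q$ at each of the times $t=a,2a,3a,\dots$. A method can correct a coordinate separately only after an iterate has passed the corresponding face. The weights $w_i$ are chosen so that passing two new faces at once violates the safeguard.

*Remark* 5.1. Without the safeguard, $x^2=x^1-Na\,S(x^1)$ and $x^3=T(x^2)$ give $x^3=x^\star$. The whole difficulty of this instance comes from the acceptance test.

## 6 DISCUSSION

The value $\mu_1$ matters in a way that the later updates cannot repair. With $\mu_1=\|S(x^1)\|$, none of the five rules permits a worst-case improvement over the fallback beyond a constant factor. This includes the nonmonotone rules, with any memory. In particular, faster stepsize schedules such as that of Altschuler & Parrilo (2025) lose their guarantee when so safeguarded. On the other hand, the dependence on $B-1$ is only logarithmic. One percent of headroom, spent slowly as in Example 2.2, already allows the order $K^{-3/2}$.

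The lower bounds also point to a second remedy. They allow any use of the residual *norms* at rejected proposals, but the rejected residual *vectors* cannot serve as update directions. A network that stores these vectors can run Nesterov's method on its proposals whatever the test decides. The safeguard has already computed them.

Our statements concern the worst case, in a dimension proportional to $K$. They are consistent with large empirical speedups on a training distribution. The proof gives $C=3\cdot10^7$, which we have not tried to optimize.

## 7 CONCLUSION

We determined the optimal rate of smooth convex minimization under a residual safeguard. Its order is $1/K$ with no headroom and $K^{-3/2}$ with constant headroom, and it reaches $K^{-2}$ at headroom of order $\sqrt K$. Two questions remain open: whether the upper bound extends to general proximal-gradient fallbacks, and whether it can be attained with a bounded number of trial evaluations per layer.

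## A APPENDIX

Subsection A.1 analyzes Method 1 and the penalty (10). Subsection A.2 proves the results stated above.

### A.1 SUPPLEMENTAL LEMMAS

**Lemma A.1.** *Let $\psi$ be a penalty with center $z$ and margin $\gamma$, and let $F=f+\psi$. Suppose $\|S(y)\|=G$ and $y$ minimizes $F$ over the admissible points of $\mathrm{aff}\{z,y\}$. Then $\mathrm{aff}\{z,y,T(y)\}$ contains an admissible $x$ with $F(x)\le F(y)-\gamma/64$.*

*Proof.* Write $S(y)=p+q$, where $p\in\mathbb R(y-z)$ and $q\perp y-z$. Put $\sigma:=\sqrt{G^2-\gamma}$. On $\mathrm{aff}\{z,y\}$ the gradient of $\psi$ is a multiple of $y-z$, hence orthogonal to $q$. So (9) gives, for $t,t'\ge0$,
$$\psi(y-tp-t'q)\le\psi(y)+t\sigma\|p\|+\tfrac12t'^2\|q\|^2.\tag{12}$$
Since $\|p\|^2+\|q\|^2=G^2$, we also have
$$\sigma\|p\|-\|p\|^2\le\tfrac12(\sigma^2-\|p\|^2)=\tfrac12(\|q\|^2-\gamma).\tag{13}$$

*Case 1: $\|q\|^2\ge\gamma/16$.* Let $t$ minimize $\varphi(t):=f(y-\frac12q-tp)+t\|p\|^2$ over $[0,\frac12]$. Set $x:=y-\frac12q-tp$ and $e:=S(y)-S(x)$. Since $\varphi'(t)=\langle e,p\rangle$, optimality gives $(\frac12-t)\langle e,p\rangle\ge0$. By (2),
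$$\|e\|^2\le\langle e,\tfrac12q+tp\rangle\le\tfrac12\langle e,S(y)\rangle.$$
Thus $\|S(x)\|^2=G^2-2\langle e,S(y)\rangle+\|e\|^2\le G^2$, and $x$ is admissible. By (1), $\varphi(t)\le\varphi(0)\le f(y)-\frac38\|q\|^2$. Adding (12) and using (13),
$$F(x)-F(y)\le-\tfrac14\|q\|^2+\tfrac t2(\|q\|^2-\gamma)\le-\tfrac14\min\{\|q\|^2,\gamma\}\le-\gamma/64.$$

*Case 2: $\|q\|^2<\gamma/16$.* Put $e_t:=S(y)-S(y-tp)$. Let $t\in(0,1]$ be the largest number such that $\langle e_{t'},p\rangle\le\gamma/4$ for all $t'\in[0,t]$. Integrating along the segment gives $f(y-tp)-f(y)\le t(\gamma/4-\|p\|^2)$. By (12) and (13),
$$F(y-tp)-F(y)\le t\left(\tfrac\gamma4+\tfrac12(\|q\|^2-\gamma)\right)\le-\tfrac7{32}t\gamma.\tag{14}$$
By (2), $\|e_t\|^2\le t\langle e_t,p\rangle\le\gamma/4$, and so $|\langle e_t,q\rangle|\le\gamma/8$. If $t<1$, then $\langle e_t,p\rangle=\gamma/4$ and
$$\|S(y-tp)\|^2=G^2-2\langle e_t,p\rangle-2\langle e_t,q\rangle+\|e_t\|^2\le G^2.$$
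With (14), this contradicts the minimality of $y$. Hence $t=1$.

Take $x:=T(y)=y-p-q$, which is admissible by (3). By (1), (9), and (14),
$$F(x)\le F(y-p)-\langle S(y-p),q\rangle+\|q\|^2=F(y-p)+\langle e_1,q\rangle\le F(y)-\tfrac3{32}\gamma.\qquad\square$$

**Lemma A.2.** *In Method 1, $F(y)$ never increases, and the pass after a blocked pass lowers it by at least $\gamma/64$. The method ends within $m+1+64(F(y_0)-\min F)/\gamma$ passes. For every $u\in\mathcal H$, its output satisfies*
$$F(y)\le F(u)+4D^2/m^2,$$
*where $D$ is the distance from $u$ to $\mathrm{aff}\{z,y_0\}$.*

*Proof.* The current $y$ is feasible in Line 4, so $F(y)$ never increases. After a blocked pass, $y$ satisfies the hypotheses of Lemma A.1, and the next $\Pi$ contains $z$, $y$, and $T(y)$. This gives the stated decrease. The loop ends with its $(m+1)$st free pass, so the bound on the number of passes follows.

Let $c$ be the point of $\mathrm{aff}\{z,y_0\}$ nearest $u$, and put $u':=u+y_0-c$. Let $b_i,v_i$ be the values of $b,v$ after $i$ free passes, and define
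$$W_i:=\tfrac{i(i+1)}8\big(F(b_i)-F(u)\big)+\tfrac12\|v_i-u'\|^2,\qquad\text{so that }W_0=\tfrac12D^2.$$
Let $y$ be the point produced by the $i$th free pass, and $g:=\nabla F(y)$. A neighborhood of $y$ is admissible, so by convexity $y$ minimizes $F$ over all of $\Pi$. Hence $F(y)\le F(b_{i-1})$, and $g$ is orthogonal to both $v_{i-1}-y$ and $y_0-c$. Therefore
$$F(y)-F(u)\le\langle g,y-u\rangle=\langle g,v_{i-1}-u'\rangle.$$
Also $F(b_i)\le F(y)-\frac14\|g\|^2$ by (1) and (9). Combining these facts,
$$W_i-W_{i-1}\le\tfrac i4\big(F(y)-F(u)\big)-\tfrac{i(i+1)}{32}\|g\|^2-\tfrac i4\langle g,v_{i-1}-u'\rangle+\tfrac{i^2}{32}\|g\|^2\le0.$$
Thus $F(b_m)-F(u)\le4D^2/m^2$. The final pass is free, so its output satisfies $F(y)\le F(b_m)$. □

**Lemma A.3.** *For $M\ge10$ and $0<s\le G^2$, the function $\psi_{z,s}$ is a penalty with center $z$ and margin $s/2$. If $\tau$ attains the minimum in (10), then $\nabla\psi_{z,s}(x)=(x-z)/(h\tau)$.*

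*Proof.* The function $\beta$ is nondecreasing, with maximum $\beta(9)\in(0,G^2-s/2]$. So the integral in (10) is convex in $\tau$ and tends to infinity. It follows that the minimum is attained and that $\psi_{z,s}$ is coercive. The expression in braces is jointly convex in $(x,\tau)$, so $\psi_{z,s}$ is convex.

Freezing a minimizing $\tau$ gives a quadratic of curvature $1/(h\tau)\le1$ that lies above $\psi_{z,s}$ and touches it at $x$. With convexity, this proves differentiability, the gradient formula, and the first inequality in (9). Finally, the derivative in $\tau$ is nonnegative at a minimizer. This reads $\|\nabla\psi_{z,s}(x)\|^2\le\beta(\tau)\le G^2-s/2$. □

### A.2 PROOFS

*Proof of Proposition 4.1.* We introduce an invariant and use it to bound the length of a phase (Step 1). We show that each phase preserves the invariant (Step 2) and that the phases together make enough progress (Step 3). Stage 2 then removes the accumulated error (Step 4).

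**Step 1:** For $u\in\mathcal H$ and $\lambda>0$, let $\ell_u(x):=f(u)+\langle S(u),x-u\rangle$ and
$$\Gamma_u(x,z,\lambda):=\big[f(x)-\ell_u(x)\big]+\frac\lambda2\Big\|\frac{z-x}\lambda-S(u)\Big\|^2.$$
Both terms are nonnegative. Expanding the square gives
$$f(x)+\frac{\|x-z\|^2}{2\lambda}=\ell_u(z)-\frac\lambda2\|S(u)\|^2+\Gamma_u(x,z,\lambda).\tag{15}$$
We claim that, before and after each phase, $s>0$ and there is a point $\bar u$ with
$$\|S(\bar u)\|^2\le G^2-s,\qquad\Gamma_{\bar u}(y,z,h)\le Ms/2.\tag{16}$$
In particular $s\le G^2$, so Lemma A.3 applies. Initially (16) holds with $\bar u=x^1$.

Consider a phase starting from $(y,z,s)$ that satisfies (16), and put $E:=Ms=hs/M$. Let $\Phi(x,\tau)$ be $f(x)$ plus the expression in braces in (10), so that $F(x)=\min_{\tau\ge1}\Phi(x,\tau)$. By (15) and (16),
$$\Phi(x,\tau)-\Phi(y,1)\ge-\frac E2+\frac E2\int_1^\tau(\min\{t,9\}-4)\,dt.$$
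The integral is always at least $-9/2$, and it is at least $7/2$ when $\tau\ge8$. Hence
$$\Phi(y,1)-\min\Phi\le3E,\qquad\text{and}\qquad\Phi(x,\tau)\le\Phi(y,1)\ \Longrightarrow\ \tau\le8.\tag{17}$$
Since $F(y)\le\Phi(y,1)$, Lemma A.2 with $\gamma=s/2$ shows that the phase has at most $80M+1+384M\le465M$ passes.

**Step 2:** Let $(u,\tau_*)$ minimize $\Phi$. Then $\tau_*\le8$ by (17), and the optimality conditions are
$$S(u)=\frac{z-u}{h\tau_*},\qquad\big(\beta(\tau_*)-\|S(u)\|^2\big)(\tau-\tau_*)\ge0\quad\text{for all }\tau\ge1.$$
In particular, $\Gamma_u(u,z,h\tau_*)=0$ and $\|S(u)\|^2\le\beta(\tau_*)$. As $\beta$ has slope $s/M$ on $[1,9]$, (15) gives, for $\tau\in[1,9]$,
$$\begin{aligned}\Phi(x,\tau)-\Phi(u,\tau_*)&=\Gamma_u(x,z,h\tau)+\frac h2\int_{\tau_*}^\tau\big(\beta(t)-\|S(u)\|^2\big)dt\\&\ge\Gamma_u(x,z,h\tau)+\frac E4(\tau-\tau_*)^2.\end{aligned}\tag{18}$$
Taking $(x,\tau)=(y,1)$ and using (17) yields $\|(z-y)/h-S(u)\|^2\le6E/h$. The point $z+\tau_*(y-z)$ lies in $\mathrm{aff}\{z,y\}$. So the distance $D$ from $u$ to this set satisfies
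$$D^2\le h^2\tau_*^2\,\|(z-y)/h-S(u)\|^2\le384hE.$$

Let $y^+,z^+,s^+$ be the values after the phase, and from now on let $\tau$ be the value in Line 4 of Algorithm 2. Lemma A.2 gives
$$\Phi(y^+,\tau)-\Phi(u,\tau_*)=F(y^+)-F(u)\le\frac{4\cdot384hE}{6400h}\le\frac E4.$$
Moreover $\Phi(y^+,\tau)\le F(y)\le\Phi(y,1)$, so $\tau\le8$. Now (18) implies
$$\Gamma_u(y^+,z,h\tau)\le E/4,\qquad\tau_*\le\tau+1.\tag{19}$$
Therefore $\|S(u)\|^2\le\beta(\tau+1)=G^2-s^+$. Also $s^+\ge s(1-5/M)\ge s/2$. Since $(z^+-y^+)/h=(z-y^+)/(h\tau)$, we get
$$\Gamma_u(y^+,z^+,h)\le\Gamma_u(y^+,z,h\tau)\le Ms/4\le Ms^+/2.$$
Thus (16) holds after the phase, with $\bar u=u$.

**Step 3:** Let $\tau_j$ be the value of $\tau$ in phase $j$. On $[1,8]$ we have $\log(1+(3-\tau)/M)\ge(3-2\tau)/M$, because the left side is concave and the inequality holds at both endpoints. The variable $s$ starts at $G^2e^{-\Lambda}$ and never exceeds $G^2$. Hence $\sum_j(3-2\tau_j)\le M\Lambda\le n/2$, which gives
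$$\sum_{j=1}^n(\tau_j-1)\ge n/4.\tag{20}$$

Return to a single phase and put $g:=(z-y^+)/(h\tau)$, so that $z^+=z-h(\tau-1)g$. By (15), (19), and $E\le MG^2$,
$$\|g-S(u)\|\le G/\sqrt M,\qquad\ell_u(z)\ge f(y^+)+\tfrac{h\tau}2\|g\|^2-\tfrac14MG^2.$$
Since $f^\star\ge\ell_u(x^\star)=\ell_u(z)-\langle S(u),z-x^\star\rangle$, it follows that
$$\langle g,z-x^\star\rangle\ge\tfrac{h\tau}2\|g\|^2+f(y^+)-f^\star-\tfrac14MG^2-\tfrac G{\sqrt M}\|z-x^\star\|.$$
Expanding $\|z^+-x^\star\|^2$ and discarding a nonpositive multiple of $\|g\|^2$, we obtain
$$\|z^+-x^\star\|^2\le\|z-x^\star\|^2-2h(\tau-1)\Big(f(y^+)-f^\star-\tfrac14MG^2-\tfrac G{\sqrt M}\|z-x^\star\|\Big).\tag{21}$$

Let $d$ be the initial value of $\|z-x^\star\|$, and put
$$\Delta:=f(\bar y)-f^\star-\tfrac14MG^2-Gd/\sqrt M.$$
If $\Delta>0$, induction in (21) shows that $\|z-x^\star\|\le d$ throughout. Summing (21) and using (20) then gives $\Delta\le2d^2/(nh)$. This bound is trivial if $\Delta\le0$.

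Next, $\|S(x^1)\|^2=G^2(1-e^{-\Lambda})\le G^2\Lambda\le nG^2/(2M)$. Consequently,
$$d^2\le2R^2+2h^2\|S(x^1)\|^2\le2R^2+nhMG^2.$$
Together with $Gd/\sqrt M\le d^2/(nh)+nMG^2/4$, this yields
$$f(\bar y)-f^\star\le\frac{3d^2}{nh}+\frac{nMG^2}2\le\frac{6R^2}{nh}+4nMG^2.\tag{22}$$

**Step 4:** The function $\psi$ in Line 9 is convex and coercive. Its gradient is 1-Lipschitz and has norm at most $\varepsilon\le G/2$. So it is a penalty with center $x^1$ and margin $G^2/2$. Since $0\le\psi(x)\le\varepsilon\|x-x^1\|$ and $\|S(x^1)\|\le R$, both $\psi(\bar y)$ and $\psi(x^\star)$ are at most $R^2/(nh)$.

Let $x$ be the last point generated. If the search in Line 10 finishes, Lemma A.2 with $u=x^\star$ and $D\le R$ gives
$$f(x)-f^\star\le\psi(x^\star)+\frac{4R^2}{(nM)^2}\le\frac{5R^2}{nh}.$$
Otherwise, at most $nM$ passes were free. Then at least $512nM$ of the first $513nM$ passes were blocked, and each was followed by a decrease of at least $G^2/128$. Hence $F(x)\le F(\bar y)-4nMG^2$, and (22) gives $f(x)-f^\star\le7R^2/(nh)$.

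The total number of points is at most $1+465nM+513nM+1\le1000nM$, and all are admissible. Each $\nabla\psi(y)$ is a multiple of $y-z$. By induction, every point used to form $\Pi$ therefore lies in $x^1$ plus the span of the residuals of the iterates so far. This proves (7). □

*Proof of Proposition 5.1.* We estimate the weights (Step 1), show that an admissible point reveals at most one new coordinate (Step 2), and bound the error in the remaining coordinates (Step 3).

**Step 1:** We have $\rho-1\ge\nu/(3K)$, $\ \rho^2\le e^{2/3}<2$, and $(a-1)^2\ge9K/\nu$. For $2\le l\le N$, these give
$$(a-1)^2w_{l-1}^2\ge(a-1)^2\,\frac{\rho-1}{\rho^2}\,c_l>c_l,\qquad\sum_{i>l}w_i^2=B^2-c_l.\tag{23}$$
In particular, $\sum_{i>2K}w_i^2=B^2(1-e^{-\nu/3})$. If $\nu=\Lambda$, concavity shows this is at least $B^2(1-e^{-\Lambda})/3=1/3$. If $\nu=K$, it is at least $1-e^{-1/3}$. In both cases,
$$\sum_{i>2K}w_i^2\ge1/4.\tag{24}$$

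**Step 2:** Let $U_j:=\mathrm{span}\{w,\mathbf e_1,\dots,\mathbf e_j\}$, where the $\mathbf e_i$ are the coordinate vectors. Suppose $0\le j\le K-1$ and $x\in x^1+U_j$ is admissible. There is $t\in\mathbb R$ such that $x_i=x_i^1-tw_i$ for all $i>j$. For these $i$,
$$S(x)_i=\big(1+(-t)_+-(t-ia)_+\big)w_i.\tag{25}$$
Assume $t>(j+2)a$, and let $l\le N$ be the largest index with $la<t$. Then $l-1>j$. By (25), $|S(x)_{l-1}|\ge(a-1)w_{l-1}$, and $S(x)_i=w_i$ for $i>l$. Now (23) gives $\|S(x)\|^2>B^2=G^2$, a contradiction.

Hence $t\le(j+2)a$. By (25), the ratio $S(x)_i/w_i$ is then the same for all $i\ge j+2$. That is, $S(x)\in U_{j+1}$.

**Step 3:** For $x$ as in Step 2 and $i>2K$, we have $T(x)_i=\min\{ia,\,ia-t\}w_i\ge Kaw_i$. Also $R\le1+3Ka\le4Ka$. By (24),
$$f(x)\ge\langle w,T(x)\rangle\ge\frac{Ka}4\ge\frac{R^2}{64Ka}=\frac{\sqrt\nu\,R^2}{256K^{3/2}}.\tag{26}$$
By (7), Step 2, and induction, a capped sequence has $x^k\in x^1+U_{k-1}$ for all $k\le K$. So (26) applies to each of its terms. □

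We now restate and prove the main result.

**Theorem 3.1.** There is an absolute constant $C$ such that $\frac1{256}r(K,B)\le\mathcal E(K,B)\le C\,r(K,B)$ for all $K\in\mathbb N$ and $B\ge1$.

*Proof.* Proposition 5.1 gives $\mathcal E(K,B)\ge\sqrt{\min\{\Lambda,K\}}/(256K^{3/2})$. Nesterov (2004, Thm. 2.1.7) provides an instance of Assumption 1 on which every point reachable in $K$ steps of the form (7) has error at least $3R^2/(32(K+1)^2)$. This is at least $R^2/(256K^2)$, and the lower bound follows.

By (3) and (4), $\mathcal E(K,B)\le1/K$. This proves the upper bound when $\Lambda\ge K$. Suppose $\Lambda<K$, and put
$$J:=K/1000,\qquad M_0:=\min\big\{J,\sqrt{J/(4\Lambda)}\big\}.$$
If $M_0<10$, then $\mathcal E(K,B)\le1/K\le1/(JM_0)$. Otherwise take $M:=\lfloor M_0\rfloor$ and $n:=\lfloor J/M\rfloor$. Then
$$n\ge\frac J{2M}\ge2\Lambda M,\qquad1000nM\le K,\qquad nM^2\ge\frac{JM_0}4.$$
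Apply Proposition 4.1, repeating the last point until the sequence has length $K$. In either case,
$$\mathcal E(K,B)\le\frac{28}{JM_0}=28\max\left\{\frac1{J^2},\frac{2\sqrt\Lambda}{J^{3/2}}\right\}\le3\cdot10^7\,r(K,B).\qquad\square$$

*Proof of Corollary 3.1.* Let $B\ge1$ be the supremum in question, which we may assume is finite. Every run of the method is capped with headroom $B$. Since $\Lambda\ge B^{-2}$, Theorem 3.1 gives $256C_0\ge\min\{K,\sqrt K/B\}$. As $K>256C_0$, this forces $B\ge\sqrt K/(256C_0)$. □

*Proof of Corollary 3.2.* We use the standard device of a resisting rotation (Nemirovski & Yudin, 1983; Carmon et al., 2020a). Write $\hat f,\hat S,\hat x$ for the function, residual, and starting point of (11). Choose an orthonormal basis $u_0=w,u_1,\dots,u_{N-1}$ of $\mathbb R^N$ with $U_j=\mathrm{span}\{u_0,\dots,u_j\}$. For orthonormal $v_0,\dots,v_{N-1}\in\mathbb R^{5K}$, define
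$$Px:=\sum_i\langle v_i,x\rangle u_i,\qquad f(x):=\hat f(\hat x+Px)+\tfrac12\|x-P^\top Px\|^2.$$
This $f$ satisfies Assumption 1, with $f^\star=0$ and $R=\|\hat x\|$. Its residual is the orthogonal sum
$$S(x)=P^\top\hat S(\hat x+Px)+(x-P^\top Px).\tag{27}$$
In particular $S(0)=v_0$. By (3) and (5), every $x^k$ is admissible for $f$. By (27), $\hat x+Px^k$ is then admissible for $\hat f$.

We choose the $v_k$ during the run. Take $v_0$ arbitrarily, which determines the data at iteration 1. Suppose $k<K$, the vectors $v_0,\dots,v_{k-1}$ have been chosen, and the data at iteration $k$ are determined. Then so are $y^k$, $\mu_k$, and $T(x^k)$. Require all $v_i$ with $i\ge k$ to be orthogonal to $y^k$ and $T(x^k)$, and choose $v_k$ subject to all requirements so far.

For $x\in\{y^k,T(x^k)\}$, we now have $Px\in U_{k-1}$. Neither $Px$ nor $P^\top Px$ depends on later choices. The same is therefore true of $f(x)$, of $\|S(x)\|$, and of the outcome $x^{k+1}$ of the test. Step 2 of the proof of Proposition 5.1 gives $\hat S(\hat x+Px^{k+1})\in U_k$. So (27) determines $S(x^{k+1})$ from $v_0,\dots,v_k$, which closes the induction.

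Fewer than $2K$ extra orthogonality conditions are imposed, so all $3K$ vectors $v_i$ can be chosen in $\mathbb R^{5K}$. Finally, $f(x^k)\ge\hat f(\hat x+Px^k)$ and $Px^k\in U_{K-1}$ for every $k\le K$. Applying (26) proves (8). □
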